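\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cN}{\mathcal N}
\newcommand{\bN}{\bar{\mathcal N}}
\newcommand{\tN}{\tilde{\mathcal N}}
\newcommand{\cI}{\mathcal I}
\newcommand{\cL}{\mathcal L}
\newcommand{\cV}{\mathcal V}
\newcommand{\fin}{\hfill$\blacksquare$}
\newcommand{\runin}[1]{\medskip\noindent{\it #1.}---}

\begin{document}

\title{Power spectrum of integrable billiards at finite frequencies:\\ semicircles with a generic radial metric}
\author{Claude}
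\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two laws, $1/(2\sin^2(\omega/2))$ and $1/(4\sin^2(\omega/2))$, have been proposed for the power spectrum of quantum systems with integrable classical dynamics. Both come from statistical models of the spectrum. We determine the power spectrum of the Dirichlet Laplacian itself, for almost every member of an infinite-dimensional ensemble of semicircular billiards whose smooth radial metrics obey a twist condition. The ensemble may be taken arbitrarily close to the flat semicircle. Averaging over sequences of $L$ levels that start between the $N$-th and the $2N$-th level, we obtain the asymptotics uniformly for frequencies bounded away from zero and for all $L\le N/(\log N)^{C_0}$, with $C_0$ an absolute constant. In this range the first law holds for $1\ll L\ll\sqrt N$, the second holds for $L\gg\sqrt N$, and an explicit sum over periodic orbits interpolates between them. The main step is a dephasing estimate for the counting function. It shows that level spacings remain white noise at finite frequencies far beyond the scale on which the number variance saturates.
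\end{abstract}

\tableofcontents

\section{Introduction}

The spectrum of a generic quantum system with integrable classical dynamics is expected to look locally like a Poisson sequence \cite{BT77}. It does not look so on all scales. In two dimensions, near the $N$-th level, the number variance stops growing once an interval holds about $\sqrt N$ levels \cite{CCG,B85}. The {\it power spectrum}, introduced by Odlyzko \cite{Od} and by Rela\~no {\it et al.} \cite{Rel}, is sensitive to both features at once. It reads the ordered levels as a time series in which the level number serves as time. For an individual system we use the definition of Riser and Kanzieper \cite{RK}: each sequence is measured from the level preceding it, and one averages over its position.

\begin{definition}\label{def-ps}
Let $\varepsilon_n$ be the ordered unfolded levels and $s_n=\varepsilon_n-\varepsilon_{n-1}$ their spacings. The power spectra of levels and of spacings, for sequences of length $L$ at height $N$, are
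\begin{align}
S_{N,L}(\omega)&=\frac1{NL}\sum_{N<M\le 2N}\Big|\sum_{n=1}^L(\varepsilon_{M+n}-\varepsilon_M-n)\,e^{i\omega n}\Big|^2,\\
P_{N,L}(\omega)&=\frac1{NL}\sum_{N<M\le 2N}\Big|\sum_{n=1}^L(s_{M+n}-1)\,e^{i\omega n}\Big|^2.
\end{align}
\fin
\end{definition}

The value of $S$ in integrable systems has been disputed. A form factor approximation gives $1/(4\sin^2(\omega/2))$ \cite{Fal}. Uncorrelated spacings of unit variance give instead \cite{ROK17,ROK20}
\begin{equation}\label{Su}
S^{\rm(u)}_L(\omega)=\frac1L\sum_{k=1}^L\frac{\sin^2(k\omega/2)}{\sin^2(\omega/2)},
\end{equation}
which tends to $1/(2\sin^2(\omega/2))$. Corps and Rela\~no \cite{CR} attributed the smaller value to the unfolding procedure. Riser and Kanzieper \cite{RK} showed that a fraction $\alpha$ of the spectrum of a large random diagonal matrix has the power spectrum $(2-\alpha)/(4\sin^2(\omega/2))$. They argued that integrable billiards correspond to $\alpha=0$, and confirmed this numerically for a semicircle and for rectangles. All these derivations begin by replacing the Hamiltonian with a statistical model.

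Here we derive the power spectrum from the Schr\"odinger equation. We consider a semicircular billiard with a smooth radial metric drawn from the ensemble of Definition~\ref{def-ens}. For almost every such billiard we prove that
\begin{equation}\label{main-intro}
S_{N,L}(\omega)=\frac{2-\alpha(L/\sqrt N)}{4\sin^2(\omega/2)}+o(1),\qquad 0<\omega_0\le\omega\le\pi,\quad 1\ll L\le\frac N{(\log N)^{C_0}}.
\end{equation}
The function $\alpha$ is an explicit sum over periodic orbits, with $\alpha(0+)=0$ and $\alpha(\infty)=1$. The law of Ref.~\cite{RK} is therefore correct for $L\ll\sqrt N$, and it fails by a factor of two for $L\gg\sqrt N$.

The difficulty is that $\omega$ is finite while $L$ is a power of $N$. The quantity $P_{N,L}(\omega)$ is a Fourier sum of covariances of spacings. Each covariance depends on spectral correlations of all orders, and the sum, of up to almost $N$ terms, is needed with an error $o(1)$. A local Poisson law controls only its first terms. The other terms cannot simply be neglected: at $\omega=0$ and $L\gg\sqrt N$ they cancel the Poisson value completely.

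\runin{Earlier rigorous work}Sinai \cite{Sinai} and Major \cite{Major} proved Poisson laws for lattice points near random curves which are too rough to come from a smooth Hamiltonian. The idea of making angular sectors of the action plane contribute independently is theirs. Poisson pair correlations are known for flat tori \cite{Sarnak,EMM,KMW}. Bleher and Lebowitz \cite{BL} established the linear growth and the saturation of the number variance in lattice point problems, and our Proposition~\ref{prop-nv} is a result of the same kind. Two-point information does not determine the power spectrum at finite frequencies \cite{ROK20}, and we are not aware of an earlier proof of either law at such frequencies for a billiard.

The link between the power spectrum and the generating function of level counts is taken from Ref.~\cite{ROK20}. Our dephasing estimate has a relative in the work of Tao \cite{Tao}, where independent sieving steps reduce the bias in the parity of the number of primes in a short interval.

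\medskip
The paper is organized as follows. Section~\ref{sec-model} defines the ensemble and states the main result, Theorem~\ref{thm-main}.

In Section~\ref{sec-short} we construct a very small perturbation of the metric which splits the spectrum into many almost independent parts. This yields a quantitative Poisson law and settles the case of short sequences.

Section~\ref{sec-bulk} is the core of the paper. It contains the dephasing estimate (Lemma~\ref{lem-deph}) and shows that $P_{N,L}(\omega)\to1$ at finite frequencies (Theorem~\ref{thm-white}).

In Section~\ref{sec-zero} we evaluate $P_{N,L}(0)$ (Theorem~\ref{thm-zero}), and Section~\ref{sec-end} combines the two results. Appendix~\ref{app} proves the semiclassical estimates, uniformly in both quantum numbers.

\section{Semicircular billiards with a radial metric}\label{sec-model}

\subsection{The ensemble and its periodic orbits}

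Given a {\it profile} $h\in C^\infty[0,1]$ such that $w(x)=1+xh(x)$ is positive, equip the half-disc $\{0<r<1,\ 0<\theta<\pi\}$ with the metric
\[
w(r^2)^2dr^2+r^2d\theta^2 .
\]
This metric is smooth at the centre, and $h=0$ is the flat semicircle. The billiard is integrable because the modulus of the angular momentum is conserved. Let $E_1\le E_2\le\cdots$ be the eigenvalues of the Dirichlet Laplacian and $\cN(t)$ their counting function. We unfold by the Weyl law,
\[
\varepsilon_n=\bN(E_n),\qquad \bN(t)=\rho t-\rho_1\sqrt t,\qquad \rho=\frac{\rm area}{4\pi},\quad\rho_1=\frac{\rm perimeter}{4\pi}.
\]
The radial action at energy $t$ and angular momentum $0\le m<\sqrt t$ is $I(t,m)=\sqrt t\,A(m/\sqrt t)$, where
\begin{equation}\label{A}
A(\mu)=\frac1{2\pi}\int_{\mu^2}^1\sqrt{x-\mu^2}\,\frac{w(x)}x\,dx
=\frac{\sqrt{1-\mu^2}-\mu\arccos\mu}\pi+\frac1{2\pi}\int_{\mu^2}^1\sqrt{x-\mu^2}\,h(x)\,dx .
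\end{equation}
We put $I=0$ for $m\ge\sqrt t$. The last expression extends $A$ smoothly to $(-1,1)$, with $A(-\mu)=A(\mu)+\mu$. The {\it twist condition} requires the continuous function $\sqrt{1-\mu^2}\,A''(\mu)$ to be positive on $[0,1]$.

\begin{definition}[Ensemble]\label{def-ens}
Let $\sigma_k>0$ decay faster than every power of $k$, and let $\log(1/\sigma_k)=o(k^\gamma)$ for every $\gamma>0$. Fix $h_0\in C^\infty[0,1]$ and set
\[
h(x)=h_0(x)+\sum_{k\ge0}a_k\,{\sf T}_k(2x-1),
\]
where ${\sf T}_k$ are the Chebyshev polynomials and the $a_k$ are independent and uniform on $[-\sigma_k,\sigma_k]$. The set $\mathcal H$ of these profiles is compact in $C^\infty$. We require $w>0$ and the twist condition throughout $\mathcal H$.\fin
\end{definition}

\begin{remark}
By Eq.~(\ref{A}), $\sqrt{1-\mu^2}A''=1/\pi+O(\|h\|_{C^2})$. Hence $h_0=0$ and $\sigma_k=\epsilon\,e^{-\log^2(k+1)}$ are allowed for all small $\epsilon>0$.\fin
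\end{remark}

Under the twist condition $A'$ increases from $-\frac12$ to $0$ on $[0,1]$. For integers $1\le j\le k/2$ define
\[
A'(\mu_{k,j})=-j/k,\qquad \cL_{k,j}=2\pi\big(kA(\mu_{k,j})+j\mu_{k,j}\big).
\]
Thus $\cL_{k,j}$ is the length of an orbit of the full disc that closes after $k$ bounces and $j$ turns; in the flat case it equals $2k\sin(\pi j/k)$. Let $\gamma_{k,j}=\frac12$ if $2j=k$ and $\gamma_{k,j}=1$ otherwise, and put
\begin{equation}\label{V}
\cV(\kappa)=\frac1{\pi^2\rho\kappa}\sum_{k\ge2}\ \sum_{1\le j\le k/2}\frac{\gamma_{k,j}^2\sin^2(\kappa\cL_{k,j}/2)}{k^3A''(\mu_{k,j})},
\qquad
\alpha(x)=1-\int_1^2\cV\Big(\frac x{2\sqrt{\rho u}}\Big)du .
\end{equation}

\begin{lemma}\label{lem-V}
The function $\cV$ is continuous, $\cV(\kappa)\le C\min(1,1/\kappa)$ and $\cV(0+)=1$. In particular $\alpha(0+)=0$ and $\alpha(\infty)=1$.
\end{lemma}
\begin{proof}
We have $A''\ge c>0$ and $\cL_{k,j}=2\pi k\,\tau(\mu_{k,j})$, where $\tau=A-\mu A'$ is bounded. This gives continuity and the bound. Next, $\cV$ is a Riemann sum in $x=k\kappa$ and $j/k$, dominated by $C\min(1,x^{-2})$, and $|d(j/k)|=A''d\mu$. Its limit is
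\[
\frac1{\pi^2\rho}\int_0^1\!\!\int_0^\infty\frac{\sin^2(\pi x\tau(\mu))}{x^2}\,dx\,d\mu=\frac1{2\rho}\int_0^1\tau\,d\mu=1,
\]
because $\int_0^1A\,d\mu=\frac18\int_0^1w\,dx=\rho$.
\end{proof}

\subsection{Main result}

\begin{theorem}\label{thm-main}
There is an absolute constant $C_0$ such that, for almost every profile in an ensemble of Definition~\ref{def-ens} and for every $\omega_0>0$,
\[
S_{N,L}(\omega)=S_L^{\rm(u)}(\omega)-\frac{\alpha(L/\sqrt N)}{4\sin^2(\omega/2)}+o(1),\qquad N\to\infty,
\]
uniformly in $\omega_0\le\omega\le\pi$ and $1\le L\le N/(\log N)^{C_0}$. In this range, therefore,
\[
\sin^2(\omega/2)\,S_{N,L}(\omega)\longrightarrow
\begin{cases}1/2&\text{if }L\to\infty\text{ and }L/\sqrt N\to0,\\ 1/4&\text{if }L/\sqrt N\to\infty.\end{cases}
\]
\end{theorem}

\runin{Discussion}At finite frequencies the billiard always has the power spectrum of a truncated random diagonal matrix, formally with the truncation parameter $\alpha(L/\sqrt N)$. This parameter is not the fraction of the spectrum that is retained. For $\sqrt N\ll L\ll N$ that fraction vanishes, yet the law is the one of a complete spectrum. Since no parameter of the unfolding is fitted to the sequence, the factor $1/4$ is here a property of the dynamics. The simulations of the semicircle in Ref.~\cite{RK} have $L/\sqrt N\approx3\times10^{-3}$, well inside the first regime.

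The theorem is an almost sure statement. It does not cover any prescribed metric, such as the flat one. It also leaves open the case $L\asymp N$ and, for long sequences, frequencies that tend to zero.

\subsection{Quantum actions and conventions}

Let $\mathcal U$ be a small $C^3$ neighbourhood of the convex hull of $\mathcal H\cup\{0\}$, on which $w$ is bounded below. The constants $C$, $c$ and those implied by $O$, $\lesssim$ and $\asymp$ may depend on the ensemble, on $\omega_0$ and on other fixed parameters, but not on the profile. Put $y=1-m^2/t$. Equation~(\ref{A}) gives, for $h\in\mathcal U$,
\begin{equation}\label{Isize}
I\asymp\sqrt t\,y^{3/2},\qquad\partial_tI\asymp\sqrt{y/t}.
\end{equation}
Since $A'$ has bounded variation, $\int_0^1A=\rho$ and $\frac12A(0)+\frac14=\rho_1$, the Euler--Maclaurin formula gives
\begin{equation}\label{Isum}
\sum_{m\ge1}\partial_tI(t,m)=\rho+O(t^{-1/2}),\qquad\sum_{1\le m<\sqrt t}\Big(I(t,m)-\frac14\Big)=\bN(t)+O(1).
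\end{equation}
Let $E_{m,n}(h)$ be the $n$-th eigenvalue with angular dependence $\sin m\theta$, where $m,n\ge1$. We call the levels with a given $m$ a {\it column}, and $J_{m,n}(h)=I(E_{m,n}(h),m;h)$ the {\it quantum actions}.

\begin{proposition}\label{prop-action}
For all but finitely many $(m,n)$, and all $h,h'\in\mathcal U$:
\begin{itemize}
\item[(i)] $|J_{m,n}(h)-n+\frac14|\le\min(\frac1{10},\frac Cn)$;
\item[(ii)] the solution $\tilde E_{m,n}$ of $I(\tilde E_{m,n},m;h)=J_{m,n}(h')$ satisfies $|\tilde E_{m,n}-E_{m,n}(h)|\le C\|h-h'\|_{C^3}$.
\end{itemize}
\end{proposition}

The proof is in Appendix~\ref{app}. For the exceptional pairs we reset $J_{m,n}=n-\frac14$, which changes nothing at high energies. The $\tilde E_{m,n}$ are the {\it model levels} of $h$ with {\it reference profile} $h'$. Their counting function is
\begin{equation}\label{Ntilde}
\tN(t)=\sum_{m\ge1}\nu_m\big(I(t,m;h)\big),\qquad\nu_m(x)=\#\{n:J_{m,n}(h')\le x\}.
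\end{equation}
Note that $|\nu_m(x)-x|\le1$ for $x\ge0$. The choice $h'=h$ shows that $\cN(t)=\rho t+O(\sqrt t)$.

\begin{lemma}\label{lem-avg}
Let $\Phi$ and $\Phi^+$ be affine functions on an interval of bounded length, with $0\le\Phi\le\Phi^+\le\Phi+p$ and $p\le1$. Let $\Phi$ have slope $g\ne0$. Then
\[
\Big|\int\big[\nu_m(\Phi^+)-\nu_m(\Phi)-(\Phi^+-\Phi)\big]\Big|\le\frac{3p}{|g|},
\]
and the set on which $\Phi$ is within $p$ of some $J_{m,n}(h')$ has measure $O(p+p/|g|)$.
\end{lemma}
\begin{proof}
Let $G$ be a primitive of $\nu_m(x)-x$, and let $g^+$ be the slope of $\Phi^+$. The derivative of $G(\Phi^+)-G(\Phi)$ is $g$ times the integrand plus $(g^+-g)G'(\Phi^+)$. Now $|G'|\le1$, $|G(\Phi^+)-G(\Phi)|\le p$, and $|g^+-g|$ times the length of the interval is at most $p$. The second claim holds because the actions in a column are $\frac45$-separated.
\end{proof}

From now on $T$ is a large power of two, and
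\[
R=\sqrt T,\qquad\Lambda=\log T,\qquad z=e^{i\omega}.
\]
Energies $t$ lie in $[T,16T]$. Given $N$, we choose $T$ with $3T\le N/\rho<6T$. An {\it energy range} is an interval $\cI=[r_1T,r_2T]$ with fixed rationals $2\le r_1<r_2\le15$. There are countably many, so almost sure statements hold for all of them at once. A sum of nonnegative terms over $N<M\le2N$ lies between the sums over $E_M\in\cI_-$ and over $E_M\in\cI_+$, where, for any given $\epsilon>0$, the ranges $\cI_\pm$ come from a finite list and differ by at most $\epsilon T$ in length. We refer to this as {\it squeezing}.

\section{Independent sectors and short eigenlevel sequences}\label{sec-short}

\subsection{A perturbation which the ensemble does not notice}

Let $B\ge100$ be a constant, to be fixed in Section~\ref{sec-zero}, and put $K=\lceil\Lambda^{100B}\rceil$. The $j$-th {\it sector} is the interval $((j-1)/K,j/K)$, $1\le j\le K$. Its {\it core} consists of its points at distance at least $K^{-3}$ from both ends. Convolving indicator functions with a rescaled Gevrey bump, choose $0\le\varphi_j\le1$ compactly supported in the sector, equal to one on the core, and with $\|\varphi_j^{(i)}\|_\infty\le(CK^3)^i\,i!^2$. Let $\xi_j,\zeta_j$ be independent and uniform on $[-1,1]$, and set
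\[
\phi(b)=\frac{K^4}R\sum_{j=1}^K(\xi_j+\zeta_jb)\,\varphi_j(b),\qquad v(x)=4\int_0^\infty\frac{\phi''(x+s)}{\sqrt s}\,ds .
\]
Since $\int_b^{b'}\sqrt{(x-b)/(b'-x)}\,dx=\frac\pi2(b'-b)$, we have $\frac1{2\pi}\int_b^1\sqrt{x-b}\,v(x)\,dx=\phi(b)$. By Eq.~(\ref{A}),
\begin{equation}\label{local}
I(t,m;h'+v)=I(t,m;h')+\sqrt t\,\phi(m^2/t),\qquad\|v\|_{C^3}\lesssim\beta:=K^{19}/R.
\end{equation}

\begin{lemma}\label{lem-transfer}
Let $\mathcal B_T$ be Borel sets of profiles such that $\PP_v(h'+v\in\mathcal B_T)\le C\Lambda^{-2}$ for every $h'\in\mathcal H$. Then almost every profile of the ensemble belongs to only finitely many $\mathcal B_T$.
\end{lemma}
\begin{proof}
On $[0,1]$ we have $\|v^{(i)}\|_\infty\le8\|\phi^{(i+2)}\|_\infty\lesssim K^{10}R^{-1}(CK^3)^ii!^2$. By Jackson's theorem, the Chebyshev coefficients of $v$ obey $|\hat v_k|\lesssim(C/k)^i\|v^{(i)}\|_\infty$ for $i\le k/2$. The choice $i=\lfloor c\sqrt{k/K^3}\rfloor$ gives $|\hat v_k|\lesssim K^{10}R^{-1}\exp(-c\sqrt{k/K^3})$.

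For fixed $v$, the total variation distance between the laws of $h$ and $h+v$ is at most $\sum_k|\hat v_k|/\sigma_k$. Use $1/\sigma_k\lesssim\exp(k^\gamma)$ with $\gamma=1/(2400B)$ and split the sum at $k=K^{12}$. The distance is then at most $R^{-1}e^{O(\sqrt\Lambda)}$. Averaging over $v$ gives $\PP(h\in\mathcal B_T)\lesssim\Lambda^{-2}$, which is summable over powers of two.
\end{proof}

Until the end of Section~\ref{sec-bulk} we fix $h'\in\mathcal H$, put $h=h'+v$, use $h'$ as the reference profile, and take probabilities with respect to $v$. The values of $\rho$ for $h$ and $h'$ differ by $O(\beta)$, which is below all the errors we keep. Model levels are within $O(\beta)$ of true levels, so for every interval $\cI'$ of length at least $R$,
\begin{equation}\label{NvsN}
|\{t\in\cI':\cN(t)\ne\tN(t)\}|\lesssim\beta|\cI'| .
\end{equation}

A pair $(t,m)$ with $1\le m<\sqrt t$ is a {\it site}. It belongs to the sector containing $m^2/t$, and it is {\it regular} if $m^2/t$ lies in a core. By Eq.~(\ref{local}), the term of Eq.~(\ref{Ntilde}) attached to a site of sector $j$ depends on $(\xi_j,\zeta_j)$ only. Thus {\it different sectors contribute independently to $\tN$, simultaneously at all energies}. For each $t$, a sector contains $O(RK^{-1/2})$ sites, and only $O(R/K)$ sites have $m^2/t$ within $2K^{-3}$ of a multiple of $1/K$.

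\subsection{Coincidences within a sector}

Let $\Lambda^3\le\ell\le\Lambda^{2B}$ and $q=C_1\ell/R$, where $C_1\ge4$ is so large that $I(t+\ell,m)-I(t,m)\le q$. A site is {\it hit} if $I(t,m)$ is within $q$ of some $J_{m,n}(h')$.

\begin{lemma}\label{lem-pair}
Let $|t-t'|\le T/K$. The expected number of pairs of distinct regular sites $(t,m)$, $(t',m')$ that lie in the same sector and are both hit is
\[
O\big(\ell^2K^{-1/2}+\ell^3|t-t'|^{-2}\big).
\]
For $t=t'$ the second term is omitted.
\end{lemma}
\begin{proof}
Put $b=m^2/t$ and $b'=m'^2/t'$. Use $\xi_j+\zeta_jb$ and $\zeta_j$ as coordinates, and integrate in $\zeta_j$ first. By Lemma~\ref{lem-avg} both sites are hit with probability
\[
\lesssim\min\Big\{q,\ q^2+\frac{q^2}{K^4|b-b'|}\Big\}.
\]
Write $\sqrt{t'/t}=1+\tau$, so that $|\tau|\le1/K$. As $b\ge K^{-3}$, we have $|b-b'|\gtrsim K^{-3/2}|m'-m-m\tau|/R$. There are three cases.

(a) Pairs with $|m'-m-m\tau|\ge1/K$ contribute
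\[
\lesssim q^2R\big(RK^{-1/2}+RK^{-5/2}(K+\Lambda)\big)\lesssim\ell^2K^{-1/2}.
\]

(b) For the other pairs with $m'\ne m$, the number $m\tau$ is within $1/K$ of a nonzero integer, and $m$ determines $m'$. There are $O(R|\tau|)$ such integers, each arising from at most $1+2/(K|\tau|)$ values of $m$. These $O(R/K)$ pairs contribute $O(\ell/K)$.

(c) Let $m'=m$ and $t'\ne t$. If $|t-t'|\ge cR$, then $|b-b'|\gtrsim K^{-3}/R$, and the contribution is $O(\ell^2/K)$. If $|t-t'|<cR$ with $c$ small, the two values of $I$ differ by at most $\frac12$. They must then be within $q$ of the same action. By Eq.~(\ref{Isize}) this forces $y\lesssim\ell^2|t-t'|^{-2}$ at the smaller of the two energies. That leaves $O(1+R\ell^2|t-t'|^{-2})$ columns, each contributing $O(q)$.
\end{proof}

\subsection{A quantitative Poisson law}

\begin{proposition}\label{prop-poisson}
For almost every profile, every energy range $\cI$ and all large $T$:
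\begin{itemize}
\item[(i)] every subinterval of $[T,16T]$ of length $\Lambda^3$ contains a level;
\item[(ii)] if $f_k(u)$ is the fraction of $t\in\cI$ for which $\cN(t+u)-\cN(t)=k$, then
\begin{equation}\label{poisson}
\sum_{k\le\Lambda^B}\int_0^{\Lambda^{2B}}\Big|f_k(u)-e^{-\rho u}\frac{(\rho u)^k}{k!}\Big|\,du\le\Lambda^{-10B}.
\end{equation}
\end{itemize}
\end{proposition}
\begin{proof}
By Lemma~\ref{lem-transfer} it suffices to show that each assertion fails with probability $O(\Lambda^{-2})$ with respect to $v$. For $0\le u\le\ell$, let $Y(t)$ be the sum of $\nu_m(I(t+u,m))-\nu_m(I(t,m))$ over those $m$ for which $(t,m)$ and $(t+u,m)$ are both regular. These two sites lie in the same sector, so $Y(t)=\sum_jY_j(t)$ with independent terms. Each column contributes $0$ or $1$, and it contributes $0$ unless $(t,m)$ is hit. Lemma~\ref{lem-avg}, applied in the variable $\xi_j$, and Eq.~(\ref{Isum}) give
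\[
\EE Y(t)=\rho u+O(\ell/K),\qquad\EE Y_j(t)\lesssim\ell K^{-1/2}.
\]

(i) Take $\ell=\Lambda^3$ and $u=\ell/2$. Since $\PP(Y_j\ge1)\ge\EE Y_j-\EE Y_j(Y_j-1)$, Lemma~\ref{lem-pair} gives $\PP(Y(t)=0)\le e^{-c\Lambda^3}$. Sum over integer $t$, and recall that model levels are within $O(\beta)$ of true ones.

(ii) Take $\ell=\Lambda^{2B}$. We use the classical Poisson approximation for sparse superpositions \cite{Grig}. A sum of independent vectors $V_j\in\mathbb Z_{\ge0}^2$ is within total variation distance
\[
O\Big(\sum_j\big[\EE|V_j|(|V_j|-1)+(\EE|V_j|)^2\big]\Big)
\]
of a pair of independent Poisson variables with the same means; here $|V_j|$ is the sum of the components. To see this, compare each $V_j$ with its own Poisson pair at the values $(0,0)$, $(1,0)$ and $(0,1)$. By Lemma~\ref{lem-pair}, for $K\le|t-t'|\le T/K$ the pair $(Y(t),Y(t'))$ is therefore within $O(\Lambda^{-46B})$ of two independent Poisson variables of mean $\rho u$.

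Cut $\cI$ into pieces of length between $T/2K$ and $T/K$, and compute a second moment on each piece. The fraction of $t\in\cI$ with $Y(t)=k$ is seen to differ from the Poisson probability by $O(\Lambda^{-23B})$ in mean.

It remains to compare $Y(t)$ with $\cN(t+u)-\cN(t)$. A model level in $(t,t+u]$ that is omitted from $Y(t)$ has $m^2/\tilde E_{m,n}$ within $2K^{-3}$ of a multiple of $1/K$. In each column this confines it to $K+1$ intervals of energy, and such an interval holds at most $2+\int\partial_tI\,dt$ levels. Hence there are $O(RK+T/K)$ such levels in all. Together with Eq.~(\ref{NvsN}), this shows that the two counts differ for a fraction $O(\ell/K)$ of $t$. The left side of Eq.~(\ref{poisson}) thus has mean $O(\Lambda^{-20B})$, and Markov's inequality finishes the proof.
\end{proof}

\begin{corollary}[Short sequences]\label{cor-short}
For almost every profile, uniformly in $L\le\Lambda^B$ and $0\le\omega\le\pi$,
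\[
S_{N,L}(\omega)=(1+o(1))\,S^{\rm(u)}_L(\omega),\qquad P_{N,L}(\omega)=1+o(1).
\]
\end{corollary}
\begin{proof}
Let $E_{n-1}\le t<E_n$. The set of $u\ge0$ with $\cN(t+u)-\cN(t)=k$ has length $E_{n+k}-E_{n+k-1}$ if $k\ge1$, and $E_n-t$ if $k=0$. For $k\le\Lambda^B$ it lies in $[0,\Lambda^{2B}]$, by Proposition~\ref{prop-poisson}(i). Integrate over $t\in\cI$, and use Eq.~(\ref{poisson}) and $\bN'=\rho+O(1/R)$. This gives
\[
\sum_{E_n\in\cI}s_ns_{n+k}=\rho|\cI|(1+\delta_{k0})+O(T\Lambda^{-10B}).
\]
Both the number of terms and $\sum s_n$ equal $\rho|\cI|+O(R)$, whence
\[
\sum_{E_n\in\cI}(s_n-1)(s_{n+k}-1)=\rho|\cI|\,\delta_{k0}+O(T\Lambda^{-10B}).
\]
Each of $S$ and $P$ is the average over $M$ of a nonnegative quadratic form in $s_{M+1}-1,\dots,s_{M+L}-1$ with coefficients of modulus at most $L$. The traces of the two forms are $S_L^{\rm(u)}\ge1/L$ and $1$. Squeezing completes the proof.
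\end{proof}

\section{Long eigenlevel sequences: finite frequencies}\label{sec-bulk}

\begin{theorem}\label{thm-white}
For almost every profile and every $\omega_0>0$, we have $P_{N,L}(\omega)\to1$ as $N\to\infty$, uniformly in $\omega_0\le\omega\le\pi$ and $1\le L\le T/K^{41}$.
\end{theorem}

The twist condition is not used in the proof. The starting point is that $\sum s_nz^{n-1}=\int z^{\cN(t)}d\bN(t)$. The sectors enter $\cN$ additively, so their long-range correlations add up. They enter $z^{\cN}$ multiplicatively, and a small loss of coherence in each sector is enough to destroy long-range correlations.

\subsection{Dephasing of the counting function}

\begin{lemma}\label{lem-deph}
Let $p\le8\Lambda$, and let $t_1,\dots,t_p$ satisfy $\Lambda^4\le|t_i-t_1|\le T/K$ for $i\ge2$. Then, for any signs $e_i=\pm1$ and $\omega_0\le|\omega|\le\pi$,
\[
\Big|\EE\exp\Big(i\omega\sum_{i=1}^pe_i\tN(t_i)\Big)\Big|\le e^{-c\Lambda^3}.
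\]
\end{lemma}
\begin{proof}
Up to a constant phase the exponential is a product $\prod_jF_j(\xi_j,\zeta_j)$ of independent factors of modulus one. Take $\ell=\Lambda^3$ and $\vartheta=\ell/(RK^4)$. Replacing $\xi_j$ by $\xi_j+\vartheta$ raises $I$ by at most $4\ell/R$ at every site of sector $j$. Call $(i,m)$ a {\it crossing} of this sector if $\xi_j\le1-\vartheta$ and the replacement changes $\nu_m(I(t_i,m))$. The change then equals one, and the site $(t_i,m)$ is hit.

Let $\pi_j$ be the probability that sector $j$ has exactly one crossing. On that event the replacement multiplies $F_j$ by $z^{\pm1}$. Therefore
\[
|1-z|^2\pi_j\le\EE\big[|F_j(\xi_j+\vartheta,\zeta_j)-F_j(\xi_j,\zeta_j)|^2;\ \xi_j\le1-\vartheta\big]\le4\,\EE|F_j-\EE F_j|^2=4\big(1-|\EE F_j|^2\big).
\]
It suffices to show that $\sum_j\pi_j\gtrsim\ell$.

In sector $j$, let $n_j$ be the number of crossings at regular sites, $n_j'$ the number of these with $i=1$, and $n_j''$ the number of crossings at other sites. The indicator of exactly one crossing is at least
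\[
n_j'-n_j'(n_j-1)-n_j''.
\]
As $\xi_j$ runs over $[-1,1]$, the value $I(t_i,m)$ passes $O(K^4)$ actions, and at a regular site it passes at least $K^4$ of them. Each passage away from the endpoints accounts for an interval of $\xi_j$ of length $\vartheta$. So a crossing has probability $O(\ell/R)$ at any site, and $\asymp\ell/R$ at a regular one. This gives $\sum_j\EE n_j'\gtrsim\ell$ and $\sum_j\EE n_j''\lesssim p\ell/K$. Finally, by Lemma~\ref{lem-pair},
\[
\sum_j\EE\,n_j'(n_j-1)\lesssim p\,(\ell^2K^{-1/2}+\ell^3\Lambda^{-8})\lesssim\Lambda^2=o(\ell).\qedhere
\]
\end{proof}

\subsection{Windows of fixed length in energy}

For an energy range $\cI$ and $H>0$, define
\begin{align}
W_H(\omega)&=\iint_{\cI^2}\Big(1-\frac{|t-t'|}H\Big)_+z^{\cN(t')-\cN(t)}\,d\bN(t)\,d\bN(t')\nonumber\\
&=\frac1H\int_{\mathbb R}\Big|\int_{\cI\cap[x,x+H]}z^{\cN(t)}\,d\bN(t)\Big|^2dx .\label{W}
\end{align}

\begin{proposition}\label{prop-W}
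Let $H=T/K^{40}$ or $H=2T/K^{40}$. For almost every profile and all large $T$,
\[
\sup_{\omega_0\le|\omega|\le\pi}\big|W_H(\omega)-\rho|\cI|\big|\le T/\Lambda .
\]
\end{proposition}
\begin{proof}
We again show that the bound fails with probability $O(\Lambda^{-2})$ with respect to $v$. In Eq.~(\ref{W}) replace $\cN$ by $\tN$ and $d\bN$ by $\rho\,dt$. By Eq.~(\ref{NvsN}) the inner integral changes by $O(\beta H)$, so $\sqrt{W_H}$ changes by $O(\beta\sqrt{HT})=O(\sqrt T/K)$. It is thus enough to evaluate the modified double integral with an error $O(T\Lambda^{-2})$.

\runin{Nearby energies}On the part $|t-t'|\le\Lambda^6$ we use Eqs.~(\ref{NvsN}) and (\ref{poisson}). Since the $f_k$ sum to one, the latter also controls the counts $k>\Lambda^B$. This part equals
\[
2\rho^2|\cI|\,{\rm Re}\int_0^\infty e^{\rho u(z-1)}du+O(T\Lambda^{-2})=\rho|\cI|+O(T\Lambda^{-2}),
\]
because ${\rm Re}\,(1-z)^{-1}=\frac12$.

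\runin{Distant energies}Cut the range of $t$ into $O(K)$ pieces of length at most $T_1=T/2K$. Let $Z(\omega)$ be the integral over $t$ in one piece and $\Lambda^6<|t-t'|\le H$. Put $p=\lceil\Lambda\rceil$. Then $\EE|Z|^{2p}$ is an integral over $4p$ energies, all lying in an interval of length $2T_1$. They are matched into $2p$ pairs $(t,t')$, which we call long edges. Join two energies by a short edge if their distance is less than $\Lambda^4$.

If some energy has no short edge, Lemma~\ref{lem-deph} applies. Such configurations contribute at most $(CT)^{4p}e^{-c\Lambda^3}\le1$.

In the other configurations the short edges form $n_1\le2p$ clusters. A cluster has diameter less than $4p\Lambda^4<\Lambda^6$, so every long edge joins two different clusters. Hence the graph of all edges has $n_0\le p$ components. It contains a rooted spanning forest with $n_0$ roots, $n_1-n_0$ long edges and $4p-n_1$ short edges. The configurations admitting a given forest have volume at most
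\[
(2T_1)^{n_0}(2H)^{n_1-n_0}(2\Lambda^4)^{4p-n_1}\le(16\,T_1H\Lambda^8)^p .
\]
There are at most $(4p+1)^{4p}$ rooted forests. Consequently $\EE|Z|^{2p}\le(C\Lambda^{12}T_1H)^p$, and
\[
\PP\big(|Z(\omega)|>\Lambda^7\sqrt{T_1H}\big)\le(C\Lambda^{-2})^p\le T^{-10}.
\]
Since $|\partial_\omega Z|\lesssim T^3$, a union bound over the pieces and over a frequency grid of mesh $T^{-3}$ makes this estimate uniform. The distant part is then $O(K\Lambda^7\sqrt{T_1H})=O(T/K)$.
\end{proof}

\subsection{Windows with a fixed number of levels}

\begin{proof}[Proof of Theorem~\ref{thm-white}]
By Corollary~\ref{cor-short} we may assume that $L>\Lambda^B$. Let $s_n^{\cI}$ be the $d\bN$-measure of $[E_{n-1},E_n)\cap\cI$, and put
\begin{align*}
Q_{\cI}(\omega)&=\frac1L\sum_{M\in\mathbb Z}\Big|\sum_{M<n\le M+L}s_n^{\cI}z^n\Big|^2\\
&=\iint_{\cI^2}\Big(1-\frac{|\cN(t')-\cN(t)|}L\Big)_+z^{\cN(t')-\cN(t)}\,d\bN(t)\,d\bN(t').
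\end{align*}
By Proposition~\ref{prop-poisson}(i) the integrand vanishes unless $|t-t'|\le L\Lambda^3\le H=T/K^{40}$. We may therefore insert the factor $2(1-|t-t'|/2H)_+-(1-|t-t'|/H)_+$, which equals one there. With ${\sf F}_L$ the Fej\'er kernel, this gives the exact identity
\[
Q_{\cI}(\omega)=\frac1{2\pi}\int_{-\pi}^\pi{\sf F}_L(\omega-\omega')\,\big(2W_{2H}(\omega')-W_H(\omega')\big)\,d\omega' .
\]
For $|\omega'|\ge\omega_0/2$ we use Proposition~\ref{prop-W}. For $|\omega'|<\omega_0/2$ we have ${\sf F}_L(\omega-\omega')\lesssim1/L$. Moreover $W_H$ and $W_{2H}$ are nonnegative, with integrals at most $2\pi\sum_n(s_n^{\cI})^2\lesssim T\Lambda^3$. Hence $Q_{\cI}(\omega)=\rho|\cI|+o(T)$.

Now choose $\cI\supset[E_N,E_{2N+L}]$, exceeding this interval by at most $\epsilon T$ at each end. A term of $Q_{\cI}$ with $M\notin(N,2N]$ is also a term of $Q_{\cI_1}$ or $Q_{\cI_2}$, where $\cI_1$ and $\cI_2$ are the end segments of $\cI$ of length $2\epsilon T$. These terms therefore contribute $O(\epsilon T)$. In the remaining terms $s_n^{\cI}=s_n$, and replacing $s_n$ by $s_n-1$ changes each inner sum by $O(1)$. Let $\epsilon\to0$.
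\end{proof}

\section{Long eigenlevel sequences: zero frequency}\label{sec-zero}

At $\omega=0$ there is no dephasing, and the periodic orbits survive.

\begin{theorem}\label{thm-zero}
For almost every profile, $P_{N,L}(0)=1-\alpha(L/\sqrt N)+o(1)$ as $N\to\infty$, uniformly in $1\le L\le T/K^{41}$.
\end{theorem}

In this section $\EE$ and $\|\cdot\|_2$ refer to the ensemble, and the reference profile is $h'=0$. The functions $\nu_m$ are then deterministic, and the ordered model levels satisfy $\tilde E_n=E_n+O(1)$. We put $\delta=\Lambda^{-60}$. The symbol $\Lambda^*$ denotes a quantity $O(\Lambda^a)$ with an absolute exponent $a$, which does not depend on $B$. We fix $B$ so large that $\Lambda^{B/4-20}$ dominates each of the finitely many such quantities below.

\subsection{Moments of the number of levels}

For $0<U\le R\Lambda^7$ write $\Phi_m=I(t,m)$, $\Phi_m^+=I(t+U,m)$, $y_m=1-m^2/t$, and
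\[
X_m=\nu_m(\Phi_m^+)-\nu_m(\Phi_m)-(\Phi_m^+-\Phi_m),\qquad\Delta_\chi(t,U)=\sum_{m\ge1}\chi(m/\sqrt t)\,X_m,
\]
where $0\le\chi\le1$ is a deterministic weight. By Eq.~(\ref{Isum}),
\[
\Delta(t,U):=\tN(t+U)-\tN(t)-\rho U=\Delta_1(t,U)+O(U/R).
\]

\begin{lemma}\label{lem-mom}
\begin{itemize}
\item[(i)] If $U\le R\Lambda^{-2}$, then $\EE\Delta_\chi^2\lesssim U$.
\item[(ii)] If $\chi$ is supported in $[1-2\delta,\infty)$, or if $U\le R^{3/4}$ and $\chi$ is supported in $[0,\delta]$, then $\EE\Delta_\chi^2\lesssim U\Lambda^{-20}$.
\item[(iii)] If $1\le U\le R^{3/4}$ and $\chi$ is supported in $[\delta,1-\delta]$, then $\EE\Delta_\chi^4\le\Lambda^*(U^2+U^4/R)$.
\end{itemize}
\end{lemma}
\begin{proof}
Columns with $m\ge\sqrt t-cR^{1/3}$ have $\Phi_m^+<\frac12$. They contribute $O(U/R)$ in all, and we discard them. For the others $\sqrt t\,y_m^{3/2}\gtrsim1$ and $\Phi_m^+-\Phi_m\le p_m:=CU\sqrt{y_m}/R$. In each of the three cases $p_m\le1$ on the support of $\chi$.

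Condition on $a_k$, $k\ge4$. The last integral in Eq.~(\ref{A}) sends $(1-x)^i$ to a positive multiple of $y^{3/2+i}$. So the random part of $\Phi_m$ is $\sqrt t\,y_m^{3/2}{\sf P}(y_m)$, where ${\sf P}$ is uniformly distributed in a fixed parallelepiped of cubic polynomials. Take distinct columns $m_1,\dots,m_r$ with $r\le4$, and abbreviate the index $m_i$ by $i$. Expand ${\sf P}(y)=\sum_{i=1}^4\eta_i\prod_{l<i}(y-y_l)$, taking missing nodes to be zero. The vector $\eta$ is uniform on a bounded convex set and has bounded density. The value $\Phi_i$ depends only on $\eta_1,\dots,\eta_i$, and its slope in $\eta_i$ has modulus
\[
g_i=\sqrt t\,y_i^{3/2}\prod_{l<i}|y_i-y_l| .
\]
Let ${\bf1}_i$ indicate that $\Phi_i$ is within $p_i$ of an action. Then $|X_i|\lesssim{\bf1}_i+p_i$. For $i<r$, as a function of $\eta_r$, $X_i$ is a monotone function minus an affine one, and its total variation is also $\lesssim{\bf1}_i+p_i$. By Lemma~\ref{lem-avg}, $X_r$ has a primitive in $\eta_r$ bounded by $3p_r/g_r$. Integrate by parts in $\eta_r$, and then integrate in $\eta_{r-1},\dots,\eta_1$ over a box containing the convex set. For exponents $e_i\in\{1,2\}$ this gives the first of the bounds
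\begin{equation}\label{prod}
\Big|\EE\,X_r\prod_{i<r}X_i^{e_i}\Big|\lesssim\frac{p_r}{g_r}\prod_{i<r}p_i\Big(1+\frac1{g_i}\Big),\qquad
\EE\prod_{i\le r}|X_i|\lesssim\prod_{i\le r}p_i\Big(1+\frac1{g_i}\Big).
\end{equation}
The second follows in the same way, without integration by parts.

\runin{Second moments}We get $\EE X_m^2\lesssim p_m$. For $m<m'$, taking $m_2=m$, we get $|\EE X_mX_{m'}|\lesssim U^2R^{-3}y_m^{-1/2}(y_m-y_{m'})^{-1}$. Since $y_m-y_{m'}\ge2m(m'-m)/t$,
\begin{equation}\label{doublesum}
\sum_{m<m'}\frac1{\sqrt{y_m}\,(y_m-y_{m'})}\lesssim R^2\Lambda\sum_m\frac1{m\sqrt{y_m}} .
\end{equation}
The last sum is $O(\Lambda)$, and it is $O(\sqrt\delta)$ when restricted to $m\ge(1-2\delta)\sqrt t$. The off-diagonal terms thus contribute $O(U^2\Lambda^2/R)$ and $O(U^2\Lambda\sqrt\delta/R)$ respectively. The diagonal contributes $O(U)$ in (i) and $O(\delta U)$ in (ii). This proves both claims.

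\runin{Fourth moment}In case (iii), $1/g_i\le\Lambda^*R^{i-2}\prod_{l<i}|m_i-m_l|^{-1}$. Terms with at most two distinct columns contribute $\Lambda^*U^2$. Terms with three distinct columns contribute $\Lambda^*U^3/R$, by the first bound in Eq.~(\ref{prod}) with the repeated column placed first.

Four distinct columns of diameter $d$ can be labelled so that $|m_3-m_1|=d$ and $|m_3-m_2|\ge d/2$. Then $1/g_3\le\Lambda^*R/d^2$. For $d\ge\sqrt R$, the first bound in Eq.~(\ref{prod}) sums to $\Lambda^*U^4/R$. For $d<\sqrt R$ use the second bound with $r=3$. There are $O(Rd^2)$ quadruples of diameter $d$, so these terms sum to $\Lambda^*U^3/\sqrt R\le\Lambda^*(U^2+U^4/R)$.
\end{proof}

Let $\psi(x)=\frac12-\{x\}$, so that $\lfloor x+\frac14\rfloor-x+\frac14=\psi(x+\frac14)$. We shall use the standard truncation
\begin{equation}\label{saw}
\psi(x)=\sum_{k\le R^2}\frac{\sin2\pi kx}{\pi k}+O\Big(\min\Big\{1,\frac1{R^2\,{\rm dist}(x,\mathbb Z)}\Big\}\Big).
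\end{equation}
The slope of $\Phi_m$ in $a_0$ is a constant multiple of $\sqrt t\,y_m^{3/2}$. Hence, at $x=\Phi_m+\frac14$, the error terms of the columns $m<\sqrt t-cR^{1/3}$ have total norm $\|\cdot\|_2=O(1)$.

\begin{lemma}\label{lem-weyl}
For every $h\in\mathcal H$ we have $\tN(t)-\bN(t)=O(R^{2/3})$. Moreover, $\EE(\tN(t)-\bN(t))^2\lesssim R\Lambda^4$.
\end{lemma}
\begin{proof}
The first bound is proved as for the flat disc \cite{CdV}. There are $O(R^{5/9})$ columns with $0<\Phi_m<R^{1/3}$. For the others, $\nu_m(\Phi_m)$ lies between the two numbers $\lfloor\Phi_m+\frac14\pm CR^{-1/3}\rfloor$. Van der Corput's theorem \cite{Kr} states that $\sum\psi(f(m))=O(D\lambda^{1/3}+\lambda^{-1/2})$ if $f''\asymp\lambda$ on an interval of length $D$. Apply it on the dyadic blocks $\sqrt t-m\asymp D$, where the twist condition gives $\lambda=(RD)^{-1/2}$, and use Eq.~(\ref{Isum}).

For the second bound, discard the last $O(R^{1/3})$ columns. The numbers $\nu_m(\Phi_m)$ and $\lfloor\Phi_m+\frac14\rfloor$ differ only if $\Phi_m+\frac14$ is within $C/\Phi_m$ of an integer. This has probability $O(R^{-1}y_m^{-3/2})$, so the differences have total norm $\lesssim\sum_mR^{-1/2}y_m^{-3/4}\lesssim\sqrt R$. It remains to bound $\sum_m\psi(\Phi_m+\frac14)$. Integrating in $a_0$, and using $y^{3/2}-y'^{3/2}\ge\sqrt y\,(y-y')$ and Eq.~(\ref{doublesum}), we obtain
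\[
\EE\Big|\sum_me^{2\pi ik\Phi_m}\Big|^2\lesssim R+\sum_{m<m'}\frac1{R\,(y_m^{3/2}-y_{m'}^{3/2})}\lesssim R\Lambda^2 .
\]
Insert this in Eq.~(\ref{saw}).
\end{proof}

\subsection{Number variance of an individual billiard}

\begin{proposition}\label{prop-nv}
For every energy range $\cI$ and $\Lambda^{B/2}\le U\le R\Lambda^7$,
\[
\EE\,\Big|\frac1T\int_{\cI}\Big[\Delta(t,U)^2-\rho U\,\cV\Big(\frac U{2\sqrt t}\Big)\Big]dt\Big|\lesssim U\Lambda^{-10}.
\]
\end{proposition}
\begin{proof}
It suffices to prove the same bound for the mean over an interval $\cI'$ of length $\asymp\delta T$. Put $\lambda=\sqrt t$, and let $\kappa$ be the minimum of $\sqrt{t+U}-\sqrt t$ on $\cI'$. Then $\kappa=(1+O(\delta))U/2\lambda$. Let $\chi$ be a smooth even cutoff, equal to one for $|\mu|\le1-2\delta$ and to zero for $|\mu|\ge1-\delta$, with $\chi^{(i)}=O(\delta^{-i})$. Define
\[
\Psi(\lambda)=\sum_{m\ge1}\chi(m/\lambda)\,\psi\big(\lambda A(m/\lambda)+\tfrac14\big).
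\]
Call an error {\it negligible} if its norm $\|\cdot\|_2$ is $O(\sqrt U\Lambda^{-10})$ uniformly in $t$. By the choice of $B$, this includes errors of norm $\Lambda^*$.

\runin{Reduction to a lattice sum}Up to a negligible error, $\Delta(t,U)=\Psi(\lambda+\kappa)-\Psi(\lambda)$. Indeed, $\Delta_{1-\chi}$ is negligible by Lemma~\ref{lem-mom}(ii). Evaluating the cutoff at another energy in $[t,t+U]$ costs $O(U/\delta R)=\Lambda^*$. Moving the upper endpoint from $t+U$ to $(\lambda+\kappa)^2$ costs $O(\sqrt{\delta U})$, by Lemma~\ref{lem-mom}(i). Finally, on the support of $\chi$, replacing $\nu_m(I)$ by $\lfloor I+\frac14\rfloor$ affects only columns with a model level within $\Lambda^*$ of an endpoint. By Lemma~\ref{lem-mom}(i) the number of such levels has norm $\Lambda^*$.

\runin{Periodic orbit expansion}Since $A(-\mu)=A(\mu)+\mu$, the summand of $\Psi$ is even in $m$. So $\Psi$ is half of the sum over $m\in\mathbb Z$, up to $O(1)$. Insert Eq.~(\ref{saw}) and apply Poisson summation:
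\[
\sum_{m\in\mathbb Z}\chi(m/\lambda)\,e^{2\pi ik\lambda A(m/\lambda)}=\lambda\sum_{j\in\mathbb Z}\int\chi(\mu)\,e^{2\pi i\lambda(kA(\mu)+j\mu)}\,d\mu .
\]
For $|\mu|\le1-\delta/2$ we have $A''\ge c$, and each derivative of $A$ and $\chi$ is bounded by a power of $1/\delta$. Stationary phase evaluates each term with $|j|\le2k$ with an error $\Lambda^*\lambda(\lambda k)^{-3/2}$. The other terms are at most $\Lambda^*\lambda(\lambda j)^{-2}$. These errors add up to $O(1)$. Stationary points occur for $0<j<k$, and the indices $j$ and $k-j$ contribute equally. We obtain the Berry--Tabor expansion \cite{BT76}, with an error of norm $O(1)$:
\[
\Psi(\lambda)\approx\sqrt\lambda\sum_{k\le R^2}\sum_{1\le j\le k/2}c_{k,j}\sin\Big(\lambda\cL_{k,j}+\frac{\pi k}2+\frac\pi4\Big),\qquad c_{k,j}=\frac{\gamma_{k,j}\,\chi(\mu_{k,j})}{\pi k^{3/2}\sqrt{A''(\mu_{k,j})}} .
\]
As $|\Psi|\lesssim R$, multiplying $\Psi(\lambda+\kappa)$ by $\sqrt{\lambda/(\lambda+\kappa)}$ costs $O(\kappa)$. So, up to a negligible error, $\Delta(t,U)$ equals
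\[
\Theta(t)=2\sqrt\lambda\sum_{k,j}c_{k,j}\sin(\kappa\cL_{k,j}/2)\cos(\lambda\cL_{k,j}+\theta_{k,j}),
\]
where the phases $\theta_{k,j}$ do not depend on $t$.

\runin{Diagonal terms}The non-oscillating diagonal part of $\Theta^2$ is $2\lambda\sum c_{k,j}^2\sin^2(\kappa\cL_{k,j}/2)$. For each $k$, the cutoff affects only the indices $1\le j\lesssim k\sqrt\delta$. This part therefore equals $2\lambda\kappa\rho\cV(\kappa)+O(\sqrt\delta\,U)$. The inequality $\big||\sin a|-|\sin a'|\big|\le|\sin(a-a')|$ and the bound $\cV\lesssim1$ show that $\sqrt{\kappa\cV(\kappa)}$ is H\"older continuous with exponent $\frac12$. So this part also equals $\rho U\cV(U/2\lambda)+O(\sqrt\delta\,U)$.

\runin{Oscillating terms}Every other term of $\Theta^2$ has a frequency $f=\cL_{k,j}\pm\cL_{k',j'}$. Its mean over $\cI'$ is
\[
\lesssim R\,(kk')^{-3/2}\min\{1,\,(\delta R|f|)^{-1}\},
\]
and it vanishes unless $y=1-\mu_{k,j}^2$ and $y'=1-\mu_{k',j'}^2$ both exceed $\delta$. We claim that these bounds have expected sum $\Lambda^*$.

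For the plus sign this follows from $\cL_{k,j}\gtrsim k\sqrt\delta$. For the minus sign and $k=k'$, regard $j$ as a continuous variable. Then $\partial_j\cL_{k,j}=2\pi\mu_{k,j}\gtrsim\sqrt\delta\,(k-2j)/k$. Hence $|f|\gtrsim\sqrt\delta\,|(k-2j)^2-(k-2j')^2|/k$, and the claim follows again.

Now let $k\ne k'$, and regard $f$ as a function of $a=(a_0,a_1)$. Since $\cL_{k,j}$ is a critical value, $\nabla f$ is a fixed invertible linear image of
\[
(G_0,G_1)=\big(ky^{3/2}-k'y'^{3/2},\ ky^{5/2}-k'y'^{5/2}\big).
\]
We have $G_1-y'G_0=ky^{3/2}(y-y')$ and $(k-k')y'^{3/2}=G_0-k(y^{3/2}-y'^{3/2})$. So, as long as $y,y'\ge\delta/2$,
\[
|k-k'|+k|y-y'|\le\Lambda^*|\nabla f| .
\]
Differentiating $A'(\mu)=-j/k$ gives $\partial_ay=2\mu\,\partial_aA'(\mu)/A''(\mu)$. By Eq.~(\ref{A}) this is a function of $y$ and $a$, the same for all $(k,j)$, which is bounded by $\Lambda^*$ together with its $y$-derivative. The Hessian of $f$ is therefore at most $\Lambda^*(|k-k'|+k|y-y'|)\le\Lambda^*|\nabla f|$.

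Divide the rectangle of parameters into $\Lambda^*$ sufficiently small cells. Consider a cell that meets the set $\{y,y'\ge\delta\}$. On it $y,y'\ge\delta/2$ and, by Gronwall's inequality, $\nabla f$ varies by at most a tenth of its size. So one partial derivative of $f$ keeps its sign there and has modulus at least $|k-k'|/\Lambda^*$. On these cells $f$ thus has density at most $\Lambda^*/|k-k'|$. Since $|f|\lesssim R^2$, the expected sum of the terms with $k\ne k'$ is at most
\[
\Lambda^*\sum_{k\ne k'\le R^2}\frac1{\sqrt{kk'}\,|k-k'|}=\Lambda^* .
\]
This proves the proposition with $\Theta$ in place of $\Delta$. The Cauchy--Schwarz inequality takes care of the negligible errors.
\end{proof}

\subsection{From the number variance to ordered levels}

\begin{proof}[Proof of Theorem~\ref{thm-zero}]
Lengths $L\le\Lambda^B$ are covered by Corollary~\ref{cor-short} and Lemma~\ref{lem-V}.

\runin{A grid of lengths}Let $U$ be one of the $O(\Lambda^2)$ numbers $e^{i/\Lambda}$, $i\in\mathbb N$, in $[\Lambda^{B/2},R\Lambda^7]$. Put $L=\lfloor\rho U\rfloor$ and $D_n=\tilde E_{n+L}-\tilde E_n-U$. By Proposition~\ref{prop-poisson}(i), the gaps between model levels are $O(\Lambda^3)$, and
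\begin{equation}\label{eps-D}
\varepsilon_{n+L}-\varepsilon_n-L=\rho D_n+O(\Lambda^{10}).
\end{equation}
Let $\mathcal J_n$ be the interval between $\tilde E_n$ and $\tilde E_{n+L}-U$. Its length is $o(T)$, and $D_n^2=2\int_{\mathcal J_n}|t-\tilde E_n|\,dt$. Apart from endpoints, $t\in\mathcal J_n$ if and only if exactly one of the inequalities $n\le\tN(t)$ and $n\le\tN(t+U)-L$ holds. These $n$ label the $k$ levels nearest to $t$ on one side, where $k=|\Delta|+O(1)$ and $\Delta=\Delta(t,U)$. Let $d_1\le\dots\le d_k$ be their distances from $t$, and put $\Gamma(t)=2\rho\sum_{i\le k}d_i$. Then
\begin{equation}\label{sandwich}
\rho\int_{\cI_-}\Gamma\,dt\le\sum_{N<n\le2N}(\rho D_n)^2\le\rho\int_{\cI_+}\Gamma\,dt
\end{equation}
for energy ranges $\cI_\pm$ slightly larger and smaller than $[N/\rho,2N/\rho]$.

To compare $\Gamma$ with $\Delta^2$, put $U_0=U\Lambda^{-24}$ and
\[
\Delta_{\max}(t)=1+\sup_{|u|\le U_0}|\tN(t+u)-\tN(t)-\rho u| .
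\]
If $k+\Delta_{\max}\le\rho U_0$, then $|\rho d_i-i|\le\Delta_{\max}$ for all $i\le k$. Otherwise either $k\le\Delta_{\max}$ or $|\Delta|\ge cU_0$, and we use $\Gamma\lesssim\Lambda^3k^2$. In all cases
\begin{equation}\label{Gamma}
|\Gamma-\Delta^2|\lesssim(1+|\Delta|)\Delta_{\max}+\Lambda^3\Delta_{\max}^2+\Lambda^3\Delta^2\,{\bf1}_{|\Delta|\ge cU_0}.
\end{equation}
Lemma~\ref{lem-mom}(i), a dyadic decomposition of $[-U_0,U_0]$ down to unit length, and the monotonicity of $\tN$ give $\EE\Delta_{\max}^2\lesssim U_0\Lambda^2$.

For $U>R^{3/4}$ the last term of Eq.~(\ref{Gamma}) vanishes, by Lemma~\ref{lem-weyl}. For $U\le R^{3/4}$, let $\chi$ be the indicator of $[\delta,1-\delta]$. Then
\[
\Delta^2\,{\bf1}_{|\Delta|\ge cU_0}\lesssim(\Delta-\Delta_\chi)^2+\Delta_\chi^4/U_0^2,
\]
which has mean $O(U\Lambda^{-20})$ by Lemma~\ref{lem-mom}(ii) and (iii). Proposition~\ref{prop-nv} bounds the mean of $\Delta^2$, over $t$ and the ensemble, by $O(U)$. So the right side of Eq.~(\ref{Gamma}) has mean $O(U\Lambda^{-10})$.

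Markov's inequality, a union bound over the grid and the Borel--Cantelli lemma now show that, almost surely and for all large $T$,
\[
\int_{\cI}\Gamma\,dt=\rho U\int_{\cI}\cV\Big(\frac U{2\sqrt t}\Big)dt+O\Big(\frac{UT}\Lambda\Big)
\]
for every $U$ in the grid. Equations~(\ref{eps-D}) and (\ref{sandwich}), with the substitution $t=Nu/\rho$, prove the theorem for these lengths.

\runin{Intermediate lengths}Let $\Lambda^B<L\le\rho R\Lambda^7$. There is a grid length $L_1\le L$ with $L-L_1\le2L/\Lambda$. Repeat this with the remainder until it is at most $\Lambda^B$. By the previous step and Corollary~\ref{cor-short}, the sum of $s_n-1$ over a piece of length $L_i$ has root mean square $O(\sqrt{L_i})$ in $M$. All pieces after the first thus contribute $O(\sqrt{L/\Lambda})$, and $P_{N,L}(0)=P_{N,L_1}(0)+o(1)$. By Lemma~\ref{lem-V}, $\alpha(x)$ is uniformly continuous in $\log x$, so the theorem holds for $L$.

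\runin{Large lengths}By Lemma~\ref{lem-weyl} and the Borel--Cantelli lemma, almost surely $\int_T^{16T}(\tN-\bN)^2dt\le TR\Lambda^6$ for all large $T$. Put $x_n=\bN(\tilde E_n)=\varepsilon_n+O(1)$. The square $(x_n-n)^2$ is the integral of $2|x-n|$ between $n$ and $x_n$. A point $x=\bN(t)$ lies in that interval only if $|n-x|\le1+|\tN(t)-\bN(t)|$. Hence
\[
\sum_{N<n\le2N+L}(x_n-n)^2\lesssim\int_T^{16T}\big(1+|\tN-\bN|\big)^2dt\lesssim TR\Lambda^6 .
\]
For $L>\rho R\Lambda^7$ this gives $P_{N,L}(0)\lesssim R\Lambda^6/L=o(1)$, while $1-\alpha(L/\sqrt N)=o(1)$ as well.
\end{proof}

\section{Power spectrum of levels}\label{sec-end}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
Take $C_0=4100B+1$, so that $L\le T/K^{41}$ for large $N$. For $L\le\Lambda^B$ the claim follows from Corollary~\ref{cor-short} and $\alpha(0+)=0$. Let $L>\Lambda^B$, and put $G_M(z)=\sum_{M<n\le M+L}(s_n-1)z^n$. Summation by parts gives
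\[
(1-z)\sum_{n=1}^L(\varepsilon_{M+n}-\varepsilon_M-n)z^n=z^{-M}G_M(z)-z^{L+1}G_M(1).
\]
Therefore
\[
\big|4\sin^2(\omega/2)\,S_{N,L}(\omega)-P_{N,L}(\omega)-P_{N,L}(0)\big|\le\frac2{NL}\Big|\sum_{N<M\le2N}z^{-M}G_M(z)\,G_M(1)\Big| .
\]
By Proposition~\ref{prop-poisson}(i), $G_M(z)$ and $G_M(1)$ are $O(L\Lambda^3)$ and change by $O(\Lambda^3)$ when $M$ increases by one. By Theorems~\ref{thm-white} and \ref{thm-zero}, both have mean square $O(L)$ in $M$. The partial sums of $z^{-M}$ are bounded. A summation by parts in $M$ thus bounds the right side by $O(L\Lambda^6/N+\Lambda^3/\sqrt L)=o(1)$. The same two theorems now give
\[
4\sin^2(\omega/2)\,S_{N,L}(\omega)=2-\alpha(L/\sqrt N)+o(1).
\]
Finally, $4\sin^2(\omega/2)\,S_L^{\rm(u)}(\omega)=2+O(1/L)$ by Eq.~(\ref{Su}).
\end{proof}

\begin{remark}
The proof locates the disputed factor of two. The term $P_{N,L}(\omega)$ equals one at every length in our range. The term $P_{N,L}(0)$ comes from the displacement of the last level of the sequence, and it is the only one that feels the periodic orbits.\fin
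\end{remark}

\appendix
\section{Quantum actions as adiabatic invariants}\label{app}

We prove Proposition~\ref{prop-action} by deforming the flat billiard. In the variable $x=r^2$, the radial part $f$ of an eigenfunction with eigenvalue $E$ satisfies
\[
D^2f+Qf=0,\qquad D=\frac{2x}w\frac d{dx},\qquad Q=E(x-b),\qquad b=\frac{m^2}E\in(0,1).
\]
Here $f(1)=0$, and $f,Df=O(x^{m/2})$ as $x\to0$. Normalize $\int_0^1f^2dx=1$. For a function $u$, define its quantum and classical averages
\[
\langle u\rangle=\int_0^1uf^2\,dx,\qquad\bar u=\int_0^1u\big(b+s^2(1-b)\big)\,ds=\frac1{2\sqrt{1-b}}\int_b^1\frac{u(x)\,dx}{\sqrt{x-b}} .
\]

\begin{lemma}\label{lem-virial}
Uniformly in $m$, $n$ and $h\in\mathcal U$, we have $\langle u\rangle=\bar u+O(\|u\|_{C^3}/E)$.
\end{lemma}
\begin{proof}
We use a hypervirial identity. The square $\varrho=f^2$ obeys $D^3\varrho+4QD\varrho+2(DQ)\varrho=0$. Multiply by a function $F$ with $F(1)=0$, and integrate by parts with respect to $w\,dx/2x$. The boundary terms vanish, and we obtain
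\[
2E\,\big\langle2(x-b)F'+F\big\rangle=-\big\langle(D^2F)'\big\rangle=O(\|F\|_{C^3}).
\]
The function $F(x)=\int_0^1u(b+s^2(x-b))\,ds-\bar u$ satisfies $F(1)=0$, $\|F\|_{C^3}\le2\|u\|_{C^3}$ and $2(x-b)F'+F=u-\bar u$.
\end{proof}

\begin{lemma}\label{lem-adiab}
The derivative of $J=J_{m,n}(h)$ in the direction $\dot h=u$ satisfies $|\dot J|\lesssim\|u\|_{C^3}\sqrt{(1-b)/E}$.
\end{lemma}
\begin{proof}
For fixed $m$ the eigenvalues are simple and depend smoothly on the profile. The functional $\int[(Df)^2-Qf^2]\,w\,dx/2x$ vanishes and is stationary in $f$. Differentiating it, with $g=\dot w/w=xu/w$, gives
\[
\frac{\dot E}2\langle w\rangle=-\int_0^1g\,\big[(Df)^2+Qf^2\big]\frac{w\,dx}{2x}=-E\big\langle(x-b)u\big\rangle-\frac12\big\langle(Dg)'\big\rangle .
\]
In the second step we used $(Df)^2=\frac12D^2\varrho+Q\varrho$. In particular $|\dot E|\lesssim E\|u\|_{C^3}$. Lemma~\ref{lem-virial} now gives $\bar w\dot E+2E\,\overline{(x-b)u}=O(\|u\|_{C^3})$. On the other hand, Eq.~(\ref{A}) gives
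\[
\dot J=\frac{\sqrt{1-b}}{2\pi\sqrt E}\Big(\bar w\dot E+2E\,\overline{(x-b)u}\Big).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem-flat}
For the flat semicircle, $0\le J_{m,n}(0)-n+\frac14\le1/(15n)$.
\end{lemma}
\begin{proof}
This is the classical Liouville--Green argument \cite{Olver}; sharper bounds are in Ref.~\cite{FLPS}. For $x>m$ put $\zeta=\sqrt{x^2-m^2}-m\arccos(m/x)$. Then $\pi J_{m,n}(0)$ is the value $\zeta_n$ of $\zeta$ at the $n$-th zero of the Bessel function of order $m$. Multiplied by $(x^2-m^2)^{1/4}$, that function solves $W_{\zeta\zeta}+(1+\Omega)W=0$, where
\[
\Omega=\frac{x^2(x^2+4m^2)}{4(x^2-m^2)^3},\qquad\int_\zeta^\infty\Omega\,d\zeta=\frac{3x^2+2m^2}{12(x^2-m^2)^{3/2}}\le\frac5{12\zeta}.
\]
The inequality follows from $\sin a-a\cos a\le\sin^3a$ with $m=x\cos a$. The Pr\"ufer angle $\vartheta$ of $W$ obeys $\vartheta_\zeta=1+\Omega\sin^2\vartheta$ and gains $\pi$ between consecutive zeros. By McMahon's asymptotics, $\zeta_n-(n-\frac14)\pi\to0$ as $n\to\infty$. Hence $0\le\zeta_n-(n-\frac14)\pi\le5/(12\zeta_n)$.
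\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-action}]
By the min-max principle, $E_{m,n}(h)\asymp E_{m,n}(0)$ on $\mathcal U$. Lemma~\ref{lem-flat} and Eq.~(\ref{Isize}) give $n\lesssim\sqrt E$. Integrating Lemma~\ref{lem-adiab} along the segment from $0$ to $h$ gives $J_{m,n}(h)=J_{m,n}(0)+O(E^{-1/2})$, and (i) follows.

By Eq.~(\ref{Isize}), $\sqrt{(1-b)/E}\asymp J^{1/3}E^{-2/3}$. Lemma~\ref{lem-adiab} therefore yields
\[
|J_{m,n}(h)^{2/3}-J_{m,n}(h')^{2/3}|\lesssim\|h-h'\|_{C^3}\,E^{-2/3}.
\]
Equation~(\ref{Isize}) also gives $\partial_t(I^{2/3})\asymp t^{-2/3}$. Together these prove (ii).
\end{proof}

\end{document}
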